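# Optimum Allocation for Multivariate Surveys in Input-Sparsity Time When Few Strata Are Near Their Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bethel (1986) gave a convergent algorithm for the least-cost allocation of a sample to $L$ strata under $p$ variance constraints. This paper gives a randomized algorithm that also enforces bounds on the stratum sample sizes, which are treated as continuous. It always returns a feasible allocation whose cost is at most $1+\varepsilon$ times the minimum. Apart from logarithmic factors, its expected number of arithmetic operations is $M+(p+k)^{\bar\omega}$. Here $M$ is the number of nonzero constraint coefficients, $k$ is the number of strata whose optimum sample size is within a fixed factor of a bound, and $\bar\omega$ is any constant above the exponent of matrix multiplication. The dependence on $1/\varepsilon$ is polylogarithmic. In Bethel's model $k=0$, and any smaller exponent of $p$ would carry over to dense, polynomially conditioned linear systems.

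Keywords: Convex programming, multivariate allocation, sparsification, take-all strata.

## SUMMARY

A survey with targets for many domains may have a very large number of strata, each entering only a few variance constraints. Known guarantees for allocating such a sample either grow as a power of the reciprocal of the tolerance, or exceed the size of the data by a power of the number of constraints.

The method below avoids both costs. It reduces the allocation problem to a short sequence of small linear programs. Strata near a bound are kept in these programs, and the others are represented by a weighted sample. When the constraints and the strata near a bound are few compared with the data, the work is nearly proportional to that of reading the data. The user need not know which strata will be near a bound, or how many.

## INTRODUCTION

In stratified random sampling, let the precision requirements be

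$$\operatorname{var}(\bar y_j)=\sum_{i=1}^L W_i^2S_{ij}^2\Big(\frac1{n_i}-\frac1{N_i}\Big)\le V_j,\qquad 1\le j\le p.$$

Following Bethel (1986), put $x_i=1/n_i$ and $a_{ji}=W_i^2S_{ij}^2/(V_j+\sum_h W_h^2S_{hj}^2/N_h)$. The problem is to minimize

$$C(x)=\sum_i c_i/x_i \tag{1}$$

over

$$F=\{x>0:\ a_j'x\le1\text{ for all }j,\quad d_i\le x_i\le D_i\text{ for all }i\}. \tag{2}$$

Taking $d_i=1/N_i$ and $D_i=1/m_i$ imposes $m_i\le n_i\le N_i$. Taking $d_i=0$ and $D_i=\infty$ gives the problem that Bethel solved.

Assume that $c_i>0$, $0\le d_i\le D_i\le\infty$ and $D_i>0$. Assume also that $A=(a_{ji})$ is nonnegative with no zero row or column, that $p\ge2$ (a constraint may be repeated), and that

$$\sigma=1-\max_j a_j'd>0.$$

The last condition holds in the sampling problem whenever every $V_j>0$. Let $x^*$ be the unique optimum, $C^*=C(x^*)$, and $M$ the number of nonzero entries of $A$.

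Fix $0<\delta\le1$. Call stratum $i$ *marginal* if $x_i^*\le(1+\delta)d_i$ or $x_i^*\ge D_i/(1+\delta)$, and let $k$ be the number of marginal strata. Fix a constant $\bar\omega$ above the matrix multiplication exponent $\omega$, for example $\bar\omega=2.38$. The notation $\tilde O$ omits a fixed power of $\log(Lp/(\varepsilon\sigma\delta))$. Arithmetic is exact, and an elementary function counts as one operation.

Theorem 4 finds $x\in F$ with $C(x)\le(1+\varepsilon)C^*$ in an expected

$$\tilde O\big(\delta^{-3}[M+(p+k)^{\bar\omega}]\big) \tag{3}$$

operations. In Bethel's model $k=0$ and $\sigma=1$. With $\delta=1$, the bound is then $\tilde O(M+p^{\bar\omega})$, whatever the costs and variances.

Bethel's main theorem asserts convergence to $x^*$ without a rate, and his report leaves open the automatic treatment of bounds. The multiplier iterations of Chromy (1987) and Bethel (1989) are now in common use. Mazumder and Wang (2023) obtain error $O(1/t)$ after $t$ cycles of a search like Bethel's, assuming a Lipschitz gradient. Bounds on sample sizes are treated by Friedrich, Münnich and Rupp (2018) and, for one variable, by Wesołowski, Wieczorkowski and Wójciak (2024).

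The strongest operation counts known to the author come from the optimization literature, where the problem without bounds is called 2-fair packing. They are listed below for $L\ge p$, with logarithms omitted. The last two concern linear programs of the same shape.

| Source | Operations |
|---|---|
| Diakonikolas, Fazel and Orecchia (2020), without bounds | $M/\varepsilon$ |
| Lee, Sidford and Wong (2015), applied to the multipliers | $pM+p^3$ |
| Lee, Song and Zhang (2019) | $L^{2.38}$ |
| Liu, Peng, Tang, Weng and Yang (2025) | $Lp+p^6L^{1/2}$ |
| Lee and Sidford (2015) | $p^{1/2}M+p^{2.5}$ |
| van den Brand et al. (2021) | $Lp+p^{2.5}$ |

For example, suppose that $L=p^3$, $M=O(L)$, $k=O(p)$ and $\varepsilon=1/L$, with $\delta$ fixed. Then (3) is $\tilde O(p^3)$, the size of the input, while every entry in the table is at least $p^{3.5}$.

The closest work in method is that of Jambulapati, Lee, Liu and Sidford (2024). They combine a sampling theorem, quoted below as Lemma 2, with the iterative refinement of Adil, Kyng, Peng and Sachdeva (2019). This solves $\ell_q$ regression, for fixed $1<q\le2$, in input-sparsity time. Their refinement requires a Taylor remainder that grows like a power greater than one, which fails for the dual of (1). The contributions here are a local model that overcomes this failure and a way of keeping the number of unsampled strata at $O(k+1)$.

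Three other devices are borrowed. High-power penalties are familiar in packing problems (Diakonikolas, Fazel and Orecchia, 2020). Steps limited coordinate by coordinate are used in matrix scaling (Allen-Zhu, Li, Oliveira and Wigderson, 2017; Cohen, Mądry, Tsipras and Vladu, 2017). Hochbaum and Shanthikumar (1990) solve separable convex programs through successive piecewise linear ones.

## THE ALGORITHM

The idea is first described informally. Bethel maximizes $\sum_i(c_i(A'\lambda)_i)^{1/2}$ over weights $\lambda$ on the constraints. One would like to compute the linear part of this function exactly and estimate the remainder from a sample of strata. But the remainder of a square root grows only linearly, so shortening a step need not reduce the sampling error relative to the gain.

The cost is therefore replaced, near the current allocation, by an exponential model. The remainder in the dual of that model is built from

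$$\varphi(v)=(1+v)\log(1+v)-v,$$

which grows just fast enough to absorb a sampling error of reciprocal logarithmic size. Strata near a bound are not sampled, and a penalty keeps their number small.

Let $0<\varepsilon\le1$, and define

$$r=\lceil2\delta^{-1}\log(eL)\rceil,\quad Z=\frac{20L^2}{\varepsilon\sigma},\quad R=\frac{5rZ}{\sigma},\quad \ell=\log(2pLR),$$

$$\kappa=\frac1{2r\ell},\quad\theta=\frac{\kappa}{12r},\quad\xi=\frac{\theta}{200rZ},\quad\zeta=\frac{\sigma^2\xi^2}{L}.$$

Thus $r\ge2$ and $\ell>5$. For $\mu>0$ put

$$P_i(x_i)=(d_i/x_i)^r+(x_i/D_i)^r,\qquad \Psi_i(x_i)=\frac{c_i}{\mu x_i}+P_i(x_i),$$

and let $P=\sum_iP_i$ and $\Psi=\sum_i\Psi_i$. For $\tau\ge1$, enlarge $F$ to

$$F_\tau=\{x>0:\ a_j'(x-d)\le\tau(1-a_j'd)\text{ for all }j,\quad d\le x\le D\}.$$

Let $U_i=\min(D_i,1/\max_ja_{ji})$ and $C_0=C(U)$. The starting values are

$$x_i=\max\{d_i,\min(U_i,D_i/(1+\delta))\},\qquad \tau=L/\sigma,\qquad \mu=\mu_0=LC_0/\sigma.$$

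The algorithm *centers* $x$, as described below, carries out the first applicable instruction in the following list, and repeats.

1. If $\tau>1$, put $\tilde\tau=\max\{1,(1-\frac1{2r})\tau\}$. Replace $x$ by $d+(\tilde\tau/\tau)(x-d)$, and $\tau$ by $\tilde\tau$.
2. If $\mu>\varepsilon C_0/(4L)$, halve $\mu$.
3. Otherwise return $x$.

**Centering.** Dividing each $a_j$ by $a_j'd+\tau(1-a_j'd)\ge1$ puts $F_\tau$ in the form (2) and preserves $a_j'd\le1-\sigma$. In the description and analysis of a centering step, $A$ denotes this rescaled matrix.

At the current $x\in F_\tau$, let $s=\mathbf 1-Ax$ and

$$h_i=\Psi_i(x_i)+\frac1{2L},\qquad w_i=-x_i\frac{d\Psi_i}{dx_i},\qquad q_i=w_i+2rh_i.$$

Since $|w_i|\le rh_i$, one has $rh_i\le q_i\le3rh_i$. A change from $x_i$ to $x_i(1+u)$ respects the bounds when $u\in I_i=[d_i/x_i-1,\ D_i/x_i-1]$. Define

$$\Gamma_i(u)=\kappa q_i\big(e^{-u/\kappa}-1+u/\kappa\big),\qquad E_i(\beta)=\max_{u\in I_i}\{(w_i-\beta)u-\Gamma_i(u)\}.$$

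Put $\beta_i(\lambda)=x_i(A'\lambda)_i$ and $b_i(\lambda)=\beta_i(\lambda)+2rh_i$. For $\lambda\ge0$ let

$$f(\lambda)=s'\lambda+\sum_iE_i(\beta_i(\lambda)). \tag{4}$$

The maximum in $E_i(\beta_i(\lambda))$ is attained at

$$u_i(\lambda)=\text{the point of }I_i\text{ nearest to }\kappa\log(q_i/b_i(\lambda)). \tag{5}$$

Finally, set $y_i(\lambda)=x_i(1+u_i(\lambda))$ and $x^+=(1-\xi)y(\lambda)+\xi d$.

A centering step finds an approximate minimizer $\lambda\ge0$ of $f$ by the procedure of Theorem 3. If $f(\lambda)\le\theta/8$, centering ends. Otherwise $x$ is replaced by $x^+$, provided that $x^+\in F_\tau$ and $\Psi(x^+)\le\Psi(x)$, and in either event another step is taken.

## CONVERGENCE OF THE ALGORITHM

Three facts about a centering step are needed. They are stated first, and proved after the main theorem has been derived from them. Each assumes that

$$x\in F_\tau,\qquad \Psi(x)\le Z-1. \tag{6}$$

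Write $\Psi^*=\inf_{F_\tau}\Psi$ and $f^*=\inf_{\lambda\ge0}f(\lambda)$.

**Theorem 1.** For every $\lambda\ge0$, $\ \Psi(x)-\Psi^*\le4f(\lambda)/\theta+1/2$.

**Theorem 2.** If $\lambda\ge0$ and $f(\lambda)\le f^*+\zeta$, then $x^+\in F_\tau$ and $\Psi(x^+)\le\Psi(x)-f(\lambda)+\theta/16$.

**Theorem 3.** In an expected $\tilde O(M+(p+P(x))^{\bar\omega})$ operations, one can compute $\lambda\ge0$ such that $f(\lambda)\le f^*+\zeta$ with probability at least $1/2$.

These give the main result.

**Theorem 4.** Under the assumptions of the Introduction, the algorithm stops with probability one and returns $x\in F$ with $C(x)\le(1+\varepsilon)C^*$. Its expected number of operations is $\tilde O(\delta^{-3}[M+(p+k)^{\bar\omega}])$.

*Proof:* Every point of $F$ is at most $U$. Also $d+(\sigma/L)(U-d)$ belongs to $F$ and is at least $(\sigma/L)U$. Hence $C_0\le C^*\le\mu_0$. Since $(1+\delta)^r\ge eL$,

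$$P(x^*)\le2k+2L(1+\delta)^{-r}\le2k+1.$$

It will be shown that, throughout the algorithm,

$$x\in F_\tau,\qquad\Psi(x)\le C^*/\mu+4k+5. \tag{7}$$

As $\mu$ always exceeds $\varepsilon C_0/(8L)$, this bound is at most $17L^2/(\varepsilon\sigma)$, so (7) implies (6).

The starting point satisfies $U/2\le x\le U$ and $x\ge d$. It therefore belongs to $F_{L/\sigma}$ and costs at most $2\mu_0$. If stratum $i$ is not marginal, then $x_i^*\le x_i\le D_i/(1+\delta)$. Thus $P(x)\le2k+1$, and (7) holds initially.

Centering never increases $\Psi$. When it ends, Theorem 1 and $x^*\in F_\tau$ give

$$\Psi(x)\le\Psi(x^*)+1\le C^*/\mu+2k+2. \tag{8}$$

Instruction 1 moves $x$ into $F_{\tilde\tau}$ and multiplies each coordinate by a number in $[1-\frac1{2r},1]$, so it at most doubles $\Psi$. It is used only when $\mu=\mu_0\ge C^*$, and hence (7) follows from (8). Instruction 2 at most doubles $\Psi$ and exactly doubles $C^*/\mu$. This proves (7).

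On return $\tau=1$, and (8) gives $C(x)\le C^*+4L\mu\le(1+\varepsilon)C^*$.

It remains to count operations. If $\tau>1$ then $C^*/\mu\le1$, and if $\tau=1$ then $C(x)\ge C^*$. In both cases (7) gives $P(x)\le4k+6$. By Theorem 3, each centering step has conditional expected cost $\tilde O(M+(p+k)^{\bar\omega})$.

Call a step successful if $f(\lambda)\le f^*+\zeta$, and put $G=\Psi(x)-\Psi^*\le Z$. If a successful step does not end the centering, then $f(\lambda)>\theta/8$, and Theorem 1 gives $G\le8f(\lambda)/\theta$. By Theorem 2, the step lowers $G$ by at least

$$f(\lambda)/2\ge(\theta/16)\max(G,1).$$

One centering therefore contains $O(\theta^{-1}\log Z)=\tilde O(\delta^{-2})$ successful steps. Each step succeeds with conditional probability at least $1/2$, so the expected number of steps has the same order. There are $O(r\log(L/\sigma)+\log Z)=\tilde O(\delta^{-1})$ centerings. ∎

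The allocation itself can also be approximated in every stratum. Let $\chi=C_0/\min_i(c_i/U_i)$.

**Corollary.** If the algorithm is run with $\varepsilon^2\sigma/(2L\chi)$ in place of $\varepsilon$, then $|x_i/x_i^*-1|\le\varepsilon$ for every $i$. The bound (3) is multiplied by at most a fixed power of $\log(2\chi)$.

*Proof:* Put $t_i=x_i/x_i^*$. Since $(x-x^*)'\nabla C(x^*)\ge0$,

$$\sum_i\frac{c_i}{x_i^*}\,\frac{(t_i-1)^2}{t_i}\le C(x)-C^*\le\frac{\varepsilon^2C_0}{2\chi}.$$

As $c_i/x_i^*\ge C_0/\chi$, this gives $(t_i-1)^2/t_i\le\varepsilon^2/2$. Hence $t_i\le2$, and then $|t_i-1|\le\varepsilon$. ∎

Some elementary facts are collected before Theorems 1–3 are proved. Since $e^t-1-t\le t^2$ for $|t|\le1$,

$$\Gamma_i(u)\le3rh_iu^2/\kappa\qquad(|u|\le\kappa). \tag{9}$$

Each $E_i$ is nonnegative, convex and continuously differentiable, with derivative $-u_i$. Thus $f$ is nonnegative and convex, and

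$$\nabla f(\lambda)=\mathbf 1-Ay(\lambda). \tag{10}$$

Maximizing over all real $u$ gives

$$E_i(\beta_i)\le\kappa\,[b_i\log(b_i/q_i)-b_i+q_i]=\kappa q_i\,\varphi(b_i/q_i-1), \tag{11}$$

with equality when $\kappa\log(q_i/b_i)\in I_i$. For $v>-1$, the ratio

$$\frac{\varphi(v)}{v^2}=\int_0^1\frac{1-t}{1+tv}\,dt \tag{12}$$

is decreasing and at most 1.

Let $B_i(u)=\Psi_i(x_i(1+u))-\Psi_i(x_i)+w_iu$ be the true Taylor remainder. Then

$$B_i(u)\ge\Psi_i(x_i)\frac{u^2}{1+|u|}\quad(u>-1),\qquad B_i''(u)\le6r^2h_i\quad\Big(|u|\le\frac1{2r}\Big). \tag{13}$$

To check (13), it suffices to consider the monomials $(1+u)^\nu$ with $\nu=-1,-r,r$. For $\nu\le-1$, Bernoulli's inequality applied to $1/(1+u)$ gives $(1+u)^\nu\ge1+\nu u+u^2/(1+u)$. Applied to $(1+u)^2$, it gives $(1+u)^r\ge1+ru+u^2$. For the second derivative, use $\nu(\nu-1)\le3r^2/2$, $(1+u)^\nu\le2$ and $(1+u)^{-2}\le2$.

**Lemma 1.** One has $f(0)\le Z$, and every $\lambda\ge0$ with $f(\lambda)\le f(0)$ lies in $\Lambda=[0,R]^p$. In particular, $f$ has a minimizer $\lambda^*\in\Lambda$. For $\lambda,\tilde\lambda\in\Lambda$,

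$$-\frac1{2r}\le\kappa\log\frac{q_i}{b_i(\lambda)}\le\kappa\log\frac32\le\frac1{2r},\qquad \frac{b_i(\tilde\lambda)}{b_i(\lambda)}\le e^\ell. \tag{14}$$

*Proof:* By (6), $\sum_ih_i\le Z$. By (11) and (12), $f(0)\le\kappa\sum_iw_i^2/q_i\le\kappa rZ\le Z$.

Next take $u=\kappa(d_i/x_i-1)$ in the definition of $E_i$. By (9) and $s\ge0$,

$$f(\lambda)\ge\kappa\lambda'(\mathbf 1-Ad)-4\kappa rZ\ge\kappa\Big(\sigma\sum_j\lambda_j-4rZ\Big).$$

So $f(\lambda)\le f(0)$ implies $\sum_j\lambda_j\le R$.

Finally, $a_{ji}x_i\le1$, so $2rh_i\le b_i\le pR+2rh_i$ on $\Lambda$. Together with $1/L\le rh_i\le q_i\le3rh_i$, this gives (14). ∎

*Proof of Theorem 1:* Let $z\in F_\tau$ and $t_i=z_i/x_i-1$, and write $\beta_i=\beta_i(\lambda)$. Since $\sum_i\beta_it_i=\lambda'A(z-x)\le s'\lambda$,

$$\Psi(x)-\Psi(z)\le s'\lambda+\sum_ig_i,$$

where

$$g_i=(w_i-\beta_i)t_i-B_i(t_i)=\Psi_i(x_i)-\Psi_i(z_i)-\beta_it_i.$$

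It suffices to show that $g_i\le4E_i(\beta_i)/\theta+1/(2L)$, and one may assume $g_i>0$.

Put $v=\min(t_i,1)$. Then $\theta v\in I_i$, and (9) gives $\Gamma_i(\theta v)\le\theta h_iv^2/4$. Consequently

$$\frac{4E_i(\beta_i)}{\theta}+\frac1{2L}\ge4(w_i-\beta_i)v-\Psi_i(x_i)v^2. \tag{15}$$

If $t_i\le1$, then (13) shows that the right side is at least $4g_i$. If $t_i>1$, then (13) gives $B_i(t_i)\ge\Psi_i(x_i)t_i/2$, so $g_i>0$ forces $w_i-\beta_i>\Psi_i(x_i)/2$. The right side of (15) then exceeds $\Psi_i(x_i)$, which is at least $g_i$ because $\beta_i\ge0$. ∎

*Proof of Theorem 2:* Write $u^*=u(\lambda^*)$ and $y^*=y(\lambda^*)$. By (10), the optimality conditions at $\lambda^*$ are

$$Ay^*\le\mathbf 1,\qquad s'\lambda^*=\sum_i\beta_i(\lambda^*)u_i^*.$$

Since $0\in I_i$, (14) places $u_i^*$ in $[-\frac1{2r},\kappa\log\frac32]$. On that interval

$$\Gamma_i''(u)\ge\frac{2q_i}{3\kappa}\ge\frac43r^2\ell h_i\ge6r^2h_i.$$

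Both $\Gamma_i$ and $B_i$ vanish, with their first derivatives, at 0. So (13) gives $\Gamma_i(u_i^*)\ge B_i(u_i^*)$, and

$$f^*=\sum_i[w_iu_i^*-\Gamma_i(u_i^*)]\le\Psi(x)-\Psi(y^*). \tag{16}$$

If a convex function on an interval has an $H$-Lipschitz derivative, its first-order Taylor remainder is at least the square of the change in derivative divided by $2H$. By (5), this applies to $E_i$ on $[0,\infty)$ with $H=\kappa/(2rh_i)\le L/2$. Since $(\lambda-\lambda^*)'\nabla f(\lambda^*)\ge0$,

$$\zeta\ge f(\lambda)-f^*\ge\frac1L\sum_i(u_i(\lambda)-u_i^*)^2.$$

Hence $|y_i(\lambda)-y_i^*|\le\sigma\xi x_i$, and

$$a_j'x^+\le(1-\xi)(1+\sigma\xi)+\xi(1-\sigma)\le1.$$

Also $d\le x^+\le D$. As $y_i^*\ge x_i/2$, every ratio $x_i^+/y_i^*$ lies in $[1-3\xi,1+3\xi]$. Thus $x^+\in F_\tau$ and

$$\Psi(x^+)\le(1-3\xi)^{-r}\Psi(y^*)\le\Psi(y^*)+6r\xi Z\le\Psi(y^*)+\theta/32.$$

Now use (16) and $\zeta\le\theta/32$. ∎

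Theorem 3 requires three more lemmas. The first is a special case of Theorem 1.1 of Jambulapati, Lee, Liu and Sidford (2024).

**Lemma 2.** Let $Y(\Delta)=\sum_{i=1}^m\psi_i(t_i'\Delta)$, with $t_i\in\mathbb R^p$, $p\ge2$, and each $\psi_i:\mathbb R\to[0,\infty)$ computable in $O(1)$ operations. Suppose that each $H=\psi_i^{1/2}$ satisfies

$$|H(v)-H(z)|\le3H(v-z),\qquad H(tv)\ge t^{1/2}H(v)\quad(t\ge1) \tag{17}$$

for all real $v,z$. Let $0<\gamma<1/2$ and $0<\eta<S$. With probability at least $1/2$, one can compute weights $\pi_i\ge0$ such that $\tilde Y(\Delta)=\sum_i\pi_i\psi_i(t_i'\Delta)$ satisfies

$$|\tilde Y(\Delta)-Y(\Delta)|\le\gamma Y(\Delta)\quad\text{whenever }\eta\le Y(\Delta)\le S.$$

Up to a fixed power of $\log(mpS/(\gamma\eta))$, at most $p/\gamma^2$ weights are nonzero, and the number of operations is $m+p^{\bar\omega}$ plus the number of nonzero entries of the $t_i$.

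Extend $\varphi$ from $[-1/2,\infty)$ to a twice continuously differentiable function $\hat\varphi$ on $\mathbb R$ by setting $\hat\varphi''(v)=3/(1-v)$ for $v\le-1/2$.

**Lemma 3.** The function $\hat\varphi$ is convex, $\hat\varphi(v)\le v^2$, and $H=\hat\varphi^{1/2}$ satisfies (17). Moreover, with $\gamma=1/(5+5\ell)$,

$$(1+3\gamma)\,\varphi(v/2)\le\varphi(v)/2\qquad(0<1+v\le e^\ell). \tag{18}$$

*Proof:* Let $\varphi_0(v)=\varphi(|v|)$ and $H_0=\varphi_0^{1/2}$. Then $\varphi_0''\le\hat\varphi''\le\min(2,3\varphi_0'')$. This gives convexity and the quadratic bound. It also gives $H_0\le H\le\sqrt3H_0$ and, away from 0, $|H'|\le3|H_0'|$.

On $(0,\infty)$, $H_0$ increases and, by (12), $H_0(v)/v$ decreases, so $H_0$ is subadditive there. For $v,z$ of the same sign, therefore,

$$|H(v)-H(z)|\le3|H_0(v)-H_0(z)|\le3H_0(v-z)\le3H(v-z).$$

For opposite signs, the difference is at most $\max(H(v),H(z))\le\sqrt3H_0(v-z)$. The second part of (17) follows from convexity.

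For (18), note that $v\varphi'(v)-\varphi(v)=v-\log(1+v)$, whose derivative is $v/(1+v)$. In the stated range,

$$|\varphi'(v)|=|\log(1+v)|\le(1+\ell)\frac{|v|}{1+v}.$$

Integrating from 0 gives $v\varphi'(v)\ge(1+\frac1{1+\ell})\varphi(v)$. A second integration gives $\varphi(v)\ge2^{1+1/(1+\ell)}\varphi(v/2)$. Finally, $2^{1/(1+\ell)}\ge1+3\gamma$. ∎

Call a quantity *polynomially bounded* if its magnitude is at most a fixed power of $Lp/(\varepsilon\sigma\delta)$. The next lemma is proved in the following section.

**Lemma 4.** Let $T\subset\mathbb R^p$ be a box containing 0, and let $Q(\Delta)=g'\Delta+\sum_{i=1}^m\psi_i(t_i'\Delta)$ on $T$. Suppose that each $\psi_i$ is nonnegative, convex, continuously differentiable, zero at 0, and computable in $O(1)$ operations. Suppose that $m$, $1/\eta$, $g$, $T$ and the gradients of the terms on $T$ are polynomially bounded. Then a point $\Delta\in T$ with

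$$Q(\Delta)\le\tfrac12\min_TQ+\eta$$

can be found in an expected $\tilde O((p+m)^{\bar\omega})$ operations.

*Proof of Theorem 3:* Let $J=\{i:P_i(x_i)\ge1/2\}$, so that $|J|\le2P(x)$. If $i\notin J$ and $|u|\le\frac1{2r}$, then $P_i(x_i(1+u))\le2P_i(x_i)<1$, and hence $u\in I_i$. By (14), equality holds in (11) throughout $\Lambda$ for every $i\notin J$.

Start with $\lambda=0$. Each trial described below proposes an increment $\Delta$, which is accepted only if $f$ does not increase. By Lemma 1, $\lambda$ remains in $\Lambda$.

At the current $\lambda$, write $b_i=b_i(\lambda)$ and $g=\nabla f(\lambda)$, and define

$$T=\{\Delta:-\lambda_j/2\le\Delta_j\le R-\lambda_j\text{ for all }j\},$$

$$X(\Delta)=\sum_{i\in J}\big[E_i(\beta_i(\lambda+\Delta))-E_i(\beta_i(\lambda))+u_i(\lambda)\beta_i(\Delta)\big],$$

$$Y(\Delta)=\kappa\sum_{i\notin J}b_i\,\hat\varphi\big(\beta_i(\Delta)/b_i\big).$$

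Because $A$ is nonnegative, $\beta_i(\Delta)/b_i\ge-1/2$ on $T$. Equality in (11) therefore gives

$$f(\lambda+\Delta)-f(\lambda)=g'\Delta+X(\Delta)+Y(\Delta)\qquad(\Delta\in T). \tag{19}$$

Since $b_i\ge2/L$ and $\sum_i|\beta_i(\Delta)|\le\sum_j|\Delta_j|$, Lemma 3 gives $Y\le S=L(pR)^2$ on $[-2R,2R]^p$. Apply Lemma 2 to $Y$ with this $S$, with $\gamma$ as in Lemma 3, and with $\eta=\zeta/56$. Suppose that the sampling succeeds.

If $0<Y(\Delta)<\eta$, some $t>1$ has $Y(t\Delta)=\eta$, and then $\tilde Y(\Delta)\le\tilde Y(t\Delta)\le2\eta$. If $Y(\Delta)=0$, then $\tilde Y(\Delta)=0$. Thus, throughout $[-2R,2R]^p$,

$$Y-4\eta\le\frac{\tilde Y}{1-\gamma}\le(1+3\gamma)Y+4\eta. \tag{20}$$

Let $Q(\Delta)=g'\Delta+X(\Delta)+\tilde Y(\Delta)/(1-\gamma)$. The point $\Delta^\circ=(\lambda^*-\lambda)/2$ belongs to $T$. Put $v_i=b_i(\lambda^*)/b_i-1$. By (14), (18), (20) and the convexity of $X$,

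$$\begin{aligned}Q(\Delta^\circ)&\le\frac12\Big[g'(\lambda^*-\lambda)+X(\lambda^*-\lambda)+\kappa\sum_{i\notin J}b_i\varphi(v_i)\Big]+4\eta\\&=\frac12\,[f^*-f(\lambda)]+4\eta.\end{aligned} \tag{21}$$

The function $Q$ has $\tilde O(p+|J|)$ nonlinear terms. By (10) and (14), the entries of $g$, and the partial derivatives on $T$ of the terms of $X$, are at most 1 in magnitude. Each sampled term is convex, nonnegative and, by (20), $O(S)$ on $[-2R,2R]^p$. Its partial derivatives on $T\subset[-R,R]^p$ are therefore $O(S/R)$.

So Lemma 4 applies, and its output $\Delta$ is the proposed increment. By (19)–(21),

$$f(\lambda+\Delta)-f^*\le\tfrac34\,[f(\lambda)-f^*]+7\eta.$$

After $n=\lceil4\log(2Z/\zeta)\rceil$ trials in which the sampling succeeds, the error is at most $(3/4)^nZ+28\eta\le\zeta$. The expected number of trials needed for $n$ successes is at most $2n$. By Markov's inequality, $4n$ trials suffice with probability at least $1/2$, and the procedure stops after that many.

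A trial is abandoned if the number of sampled terms, or a coefficient of the linear program in Lemma 4, exceeds the bound that holds when the sampling succeeds. Every trial then has expected cost $\tilde O(M+(p+|J|)^{\bar\omega})$. ∎

## IMPLEMENTING THE ALGORITHM

Each trial solves one linear program. The following is Theorem 1.1 of Jiang, Kyng and Zöcklein (2026).

**Lemma 5.** Consider minimizing $c'z$ subject to $Bz=b$ and $z\ge0$, with $n$ variables and $B$ of full row rank. Suppose that the program is feasible, and that all data and all coordinates of feasible points are at most $K$ in magnitude. In expected time $n^{\omega+o(1)}\log(K/\rho)$, one can find $z\ge0$ with $\|Bz-b\|_1\le\rho$ and objective value at most $\rho$ above the minimum.

For $\bar\omega=2.38$, the earlier algorithm of Cohen, Lee and Song (2021) may be used instead.

*Proof of Lemma 4:* Let $K$ be a polynomial bound for the values of the terms on $T$. For one term, let $[v^-,v^+]$ be the range of $t_i'\Delta$ on $T$. Let $\bar\psi_i$ interpolate $\psi_i$ linearly between the knots $0$ and $2^{-n}v^\pm$, $0\le n\le N$, where $N=\lceil\log_2(2mK/\eta)\rceil$. Then $\bar\psi_i$ is convex and $\bar\psi_i\ge\psi_i$. Moreover,

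$$\bar\psi_i(v/2)\le\psi_i(v)/2+2^{-N}K\qquad(v^-\le v\le v^+). \tag{22}$$

To see this, take $v>0$; the other side is alike. If $v\ge2^{-N}v^+$, there is a knot $z\in[v/2,v]$, and convexity gives

$$\frac{\bar\psi_i(v/2)}{v/2}\le\frac{\psi_i(z)}{z}\le\frac{\psi_i(v)}{v}.$$

Otherwise $\bar\psi_i(v/2)\le\psi_i(2^{-N}v^+)\le2^{-N}K$.

Let $\bar Q$ be $Q$ with each $\psi_i$ replaced by $\bar\psi_i$. Then $Q\le\bar Q$ and, by (22), $\min_T\bar Q\le\frac12\min_TQ+\eta/2$.

To minimize $\bar Q$, introduce for each term a variable in $[0,K]$, required to be at least each affine piece of that term. Shift $\Delta$ to be nonnegative, and give each remaining inequality its own slack variable. The resulting program is feasible, has full row rank, and has $\tilde O(p+m)$ variables. By the mean value theorem, the coefficient vector of each piece is a gradient of the original term at a point of $T$. All data and feasible points are therefore polynomially bounded.

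Apply Lemma 5 and move the resulting $\Delta$ to the nearest point of $T$. The value of $\bar Q$ there exceeds the minimum by at most a polynomially bounded multiple of $\rho$. A polynomially bounded $1/\rho$ makes this excess at most $\eta/2$. ∎

The stopping rule for centering evaluates $f$ on all strata, and Theorem 1 holds for every $\lambda\ge0$. An unlucky sample can therefore delay the algorithm but cannot make its answer wrong. Neither $k$ nor the set of marginal strata is an input. If integer sample sizes are wanted, rounding each $n_i$ upward preserves the constraints when the $N_i$ are integers, and adds at most $\sum_ic_i$ to the cost.

## CONCLUSIONS

Bethel's allocation problem can be solved to relative error $\varepsilon$, with every variance requirement met, in an expected $\tilde O(M+p^{\bar\omega})$ operations. For fixed $\delta$, imposing bounds on the sample sizes replaces $p$ by $p+k$. The term $M$ is the size of the input, and the Appendix shows that any smaller exponent of $p$ would also apply to dense, polynomially conditioned linear systems.

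When a large share of the strata are marginal, (3) gives no improvement over general methods. The result does not determine the integer optimum. The logarithmic factors are large, and no numerical comparison with existing programs has been made. Further work might reduce these factors, or remove from $k$ the strata that are held firmly at a bound.

## APPENDIX

This appendix reduces a linear system to an allocation problem without bounds.

**Proposition.** Let $B$ be a nonsingular matrix of order $p-1$. Suppose that the entries of $B$ and of a vector $b$ lie in $[-1,1]$, and that a bound $K\ge1$ on the magnitudes of the entries of $B^{-1}$ is given. Let $0<\rho\le1$. Then $B^{-1}b$ can be found to within $\rho$ in each coordinate by $O(p^2)$ operations and the solution of one instance of Bethel's problem. That instance has $L=p$, and is solved to a relative error $\varepsilon$ with $1/\varepsilon$ polynomial in $pK/\rho$.

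*Proof:* Form the nonnegative matrix

$$\tilde A=\begin{pmatrix}B+\mathbf 1\mathbf 1'&\mathbf 1\\ \mathbf 1'&1\end{pmatrix}.$$

The equation $\tilde A(z,z_0)=(y,y_0)$ is equivalent to $Bz=y-y_0\mathbf 1$ and $z_0=y_0-\mathbf 1'z$. Hence the absolute row and column sums of $\tilde A^{-1}$ are at most $\Theta=p^3K$. Put

$$t=\frac1{12p\Theta^2},\qquad x^\circ=\mathbf 1+t\tilde A^{-1}(b,0),\qquad c=\tilde A'\mathbf 1.$$

Then $|x_i^\circ-1|\le t\Theta\le1/2$ and $1\le c_i\le2p$.

Minimize $C(x)$ subject to $\tilde Ax\le\tilde A\mathbf 1+t(b,0)$. The right side equals $\tilde Ax^\circ$ and has entries in $[1/2,3p]$. Dividing by it gives an instance of Bethel's problem, with $\chi$ polynomial in $p$.

Every constraint is tight at $x^\circ$. Define $\lambda$ by $(\tilde A'\lambda)_i=c_i/(x_i^\circ)^2$. Since $|(x_i^\circ)^{-2}-1|\le6t\Theta$,

$$|\lambda_j-1|\le\Theta\cdot2p\cdot6t\Theta=1.$$

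Thus $\lambda\ge0$, the Kuhn–Tucker conditions hold, and $x^*=x^\circ$.

The proof of the Corollary applies to any feasible point of nearly minimum cost. For a suitable $\varepsilon$ of the stated size, it gives $|x_i/x_i^*-1|\le t\rho/2$ for every $i$. The first $p-1$ coordinates of $(x-\mathbf 1)/t$ are then within $\rho$ of $B^{-1}b$. ∎
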